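# Average-case NP-completeness from degree correlations in networks, and a limit on what correlations can cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computational complexity degree correlations can create in a random network. For every rational γ > 2 we construct a correlation matrix for which minimum vertex cover on scale-free networks, $p_d\propto d^{-\gamma}$, is NP-complete on average. Typical samples can be solved in randomized polynomial time if and only if the same holds for every NP search problem under every efficiently samplable distribution. The matrix is purpose-built, independent of the network size, and arbitrarily close in total variation to the uncorrelated one. Without correlations, these networks are solved exactly in linear time with high probability. We also prove a limit for every fixed ensemble of finite mean degree, whatever its correlations. If a minimum cover contains a fraction $x$ of the vertices, a linear-time algorithm finds, with high probability, one with fraction at most $\min(\sqrt x,\sqrt2\,x)+\varepsilon$.

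---

Random graphs with a prescribed degree distribution and prescribed correlations between neighboring degrees are a standard model of social, biological and technological networks [1]. Vázquez and Weigt [2] proposed that these correlations govern how hard it is to optimize on a network. Their test case was minimum vertex cover, the search for a smallest vertex set that meets every edge. A cavity calculation and simulations indicated that leaf removal [3] succeeds on uncorrelated scale-free networks and fails under strong assortative correlations. Two questions remain. Can correlations defeat every efficient algorithm? And how much of the optimum can they put out of reach?

The range of leaf removal has since been mapped for many degree distributions [4,5]. Known lower bounds on sparse random graphs concern restricted methods, such as local algorithms [6,7] or sum-of-squares relaxations [8]. NP-hardness is known for power-law graphs [9], but only when an adversary chooses the edges. The corresponding notion for typical instances is Levin's average-case completeness [10]. It holds for a specially designed edge-coloring problem on random digraphs [11]. Livne [12] found complete distributions for the natural NP-complete problems, but these are laws of padded encodings and are not network ensembles.

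Here we prove that degree correlations alone can take vertex cover from linear time to average-case completeness. Classes of hubs act as macroscopic spins, and the fluctuations of their sizes act as random fields that write a hard instance into a typical sample. We then show that no fixed pattern of correlations puts asymptotically more than half of a maximum independent set, the complement of a minimum cover, out of reach. This factor is familiar from random regular graphs of large degree [7,13]. For random lifts, Amit, Linial and Matoušek [14] gave a first-moment upper bound and a greedy lower bound as two separate optimization problems. Our second proof starts from bounds of the same kind and converts one into the other.

Let $p_d$ be a degree distribution with mean $0<c<\infty$, and put $q_d=dp_d/c$. We index by full degree throughout. A *correlation matrix* is a symmetric array $e_{dd'}\ge0$ with $\sum_{d'}e_{dd'}=q_d$. The uncorrelated one is $q_dq_{d'}$. The multigraph $G_N(e)$ is generated as follows.

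1. Each of $N$ vertices independently draws a degree $d$ from $p$ and receives $d$ stubs. If $Np_d<1$, it is left isolated. For a power law this is the cutoff $d_{\max}\sim N^{1/\gamma}$.
2. Each stub at a vertex of degree $d$ independently draws a *target* $d'$ with probability $e_{dd'}/q_d$. It is then called a $(d,d')$-stub.
3. For each $d\le d'$, the $(d,d')$-stubs are joined to the $(d',d)$-stubs by a uniformly random maximum matching. Unmatched stubs are discarded.

Only $o(N)$ stubs are lost, so the empirical degrees and correlations converge to $p$ and $e$. Algorithms receive the graph and the drawn degrees. We write $\tau(G)$ for the size of a minimum cover, and "whp" for "with probability $1-o(1)$".

We say that *NP is easy on average* if every NP search problem, under every polynomial-time samplable distribution, has a randomized algorithm with the following property. At instance size $\ell$ it runs in time $\mathrm{poly}(\ell,1/\delta)$, and the probability that a witness exists but is not found is at most δ. This property excludes one-way functions. Impagliazzo and Levin [15] proved that it holds as soon as it holds for all NP search problems under the uniform distribution on $\{0,1\}^\ell$; see also Ref. [16].

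**Theorem 1.** *Let γ > 2 be rational, let $p_d=d^{-\gamma}/\zeta(\gamma)$ for $d\ge1$, and let η > 0.*

*(a) In the uncorrelated ensemble, a minimum cover is found whp in linear time.*

*(b) There is a computable correlation matrix $e^\star$ for the same $p$, independent of $N$ and with $\sum_{d,d'}|e^\star_{dd'}-q_dq_{d'}|<\eta$, such that the following are equivalent for $G=G_N(e^\star)$.*

- *(i) For some $a,\varepsilon>0$ and all large $N$, a randomized polynomial-time algorithm finds a cover of size at most $\tau(G)+N^{1/2-\varepsilon}$ with probability at least $N^{-a}$.*
- *(ii) A randomized polynomial-time algorithm finds a minimum cover whp.*
- *(iii) NP is easy on average.*

*(c) If (i) holds with the larger error $N^{1-\varepsilon}$, then* NEXP ⊆ BPEXP.

Part (c) rests on a worst-case statement: that nondeterministic exponential time is not contained in bounded-error randomized exponential time. The correlations in $e^\star$ are assortative. A thin set of degrees $d$ is linked only to degrees within $\sqrt d$ of $d$, and all other degrees are uncorrelated among themselves.

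**Theorem 2.** *Fix any $p$ of finite mean, any correlation matrix $e$, and ε > 0. There is a randomized linear-time algorithm that whp finds a cover $C$ of $G=G_N(e)$ with*

$$\frac{|C|}{N}\le\min\big(\sqrt x,\ \sqrt2\,x\big)+\varepsilon,\qquad x=\frac{\tau(G)}N. \tag{1}$$

*The same holds for random lifts of any fixed simple graph, given with their fibres.*

Since $1-\sqrt x\ge(1-x)/2$, the algorithm finds half of a maximum independent set, up to $\varepsilon N$. It does so by choosing the best of finitely many local rules. For such rules the factor one half, and the exponent in $\sqrt x$, are optimal. On random $d$-regular graphs they reach density at most $(1+o_d(1))\ln d/d$ [7], while the optimum is $(2+o_d(1))\ln d/d$ [13]. The factor $\sqrt2$ contrasts with the recently announced NP-hardness of every factor below 2 on general graphs [17].

We begin with the construction of $e^\star$. It combines the conflict graph of Feige et al. [18] with random bipartite graphs used as spins, an idea from the hardness of approximate counting [19].

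Read each integer $m\ge m_0$ as a tuple $(i,\ell,T,j,\beta)$ of four positive integers and a bit. We use a standard pairing function, so each entry is at most $m$, and $m$ is polynomial in the largest entry. To $m$ we attach the usual circuit of two-input gates that simulates the $i$-th Turing machine for $T$ steps. Its inputs are $y\in\{0,1\}^\ell$ and $w\in\{0,1\}^T$, and its output wire $z$ equals 1 when the machine accepts $(y,w)$. In that case $w$ is a *witness* for $y$. The entry $j$ only numbers identical copies.

Split the wires $y_1,\dots,y_\ell,z$ into pairs, called *probes*, adding one unconnected wire if ℓ is even. Fix an integer $c_0$ such that $s=m^{c_0}$ always exceeds the number of wires. We form *groups* of four *rows*, where each row assigns values to some wires.

- Each gate has one group, whose rows are the lines of its truth table.
- Each probe has $s^8$ groups, each listing the four values of its two wires.
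- If β = 1, there is one more group, all of whose rows say $z=1$.

The number of groups is $g\le s^{10}$. Two distinct rows *conflict* if they lie in the same group or disagree on a wire. A *solution* is a conflict-free choice of one row from every group. Solutions describe exactly the runs of the circuit, or the accepting runs when β = 1.

Next we assign degrees to rows. Put $D=s^{23}$ and choose $W=4^k\in[m,4m)$. Cut $[D,D+gW)$ into $g$ intervals of $W$ consecutive degrees, one for each group. Since $gW\le\sqrt D$, different values of $m$ use disjoint degrees. Within a group, the degree at offset $t\in[0,W)$ goes to the row given by the base-4 digit sum of $t$ modulo 4.

Let $P_\rho$ and $Q_\rho$ be the sums of $p_d$ and $q_d$ over the degrees of row ρ. As $g^2W/D\to0$, all the $P_\rho$ for a given $m$ agree up to a factor $1+o(1/g)$, and so do the $Q_\rho$.

Within a group the agreement is much better. The four rows have equal sums of $t^r$ for every $r<k$. This identity of Prouhet follows because $\prod_{j<k}\sum_{b=0}^3\omega^bX^{b4^j}$ vanishes to order $k$ at $X=1$ whenever $\omega^4=1\ne\omega$. Taylor expansion of $d^{-\gamma}$ then gives, for two rows of one group,

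$$|P_\rho-P_{\rho'}|\le W(\gamma W/D)^k=m^{-\Omega(\log m)}. \tag{2}$$

Let $Q=\min_\rho Q_\rho$. For conflicting rows in different groups put $E_{\rho\rho'}=Q/(100g)$. Let $Q'_\rho$ be $Q_\rho$ minus the sum of these entries in row ρ. For large $m_0$ it lies in $[0.96Q,1.01Q]$. For distinct rows of one group put

$$E_{\rho\rho'}=\tfrac12\big(Q'_\rho+Q'_{\rho'}\big)-\tfrac16\sum_{\rho''\text{ in the group}}Q'_{\rho''}\ \ge\ Q/4 .$$

All other entries vanish. Then $\sum_{\rho'}E_{\rho\rho'}=Q_\rho$. For $d$ in row ρ and $d'$ in row ρ′, define

$$e^\star_{dd'}=E_{\rho\rho'}\,\frac{q_d\,q_{d'}}{Q_\rho\,Q_{\rho'}}. \tag{3}$$

Let $\mathcal D$ be the set of degrees used by some $m$, and let $\eta_0$ be its $q$-mass. Put $e^\star_{dd'}=q_dq_{d'}/(1-\eta_0)$ when $d,d'\notin\mathcal D$, and set all remaining entries to zero. This is a correlation matrix. Its distance from $q_dq_{d'}$ is at most $5\eta_0$, which is below η for large $m_0$.

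The entries can be computed to accuracy δ in time $\mathrm{poly}(d,d',1/\delta)$. Hence $G_N(e^\star)$ can be sampled in polynomial time to within any inverse-polynomial total variation distance. Such errors do not affect the arguments below.

To analyze the ensemble, we draw the number of vertices from a Poisson law of mean $N$, keeping the cutoff unchanged. The sizes of the degree classes are then independent Poisson variables. The total equals $N$ with probability at least $1/N$, so an algorithm as in (i) still succeeds with probability at least $N^{-a-1}$.

Let $B_\rho$ be the set of vertices whose degree belongs to row ρ. Let $G^{(m)}$ be the graph on the blocks $B_\rho$ of a given $m$. No edge leaves $G^{(m)}$, and these graphs are independent. A cover of $G$ with a given additive error therefore leaves uncovered an independent set of $G^{(m)}$ with at most that error. Each solution $J$ gives an independent set of size $\|J\|=\sum_{\rho\in J}|B_\rho|$.

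We may assume ε < 1/2. For a fixed κ > 0, call $m$ *admissible* if $m\ge N^\kappa$ and $D^\gamma\le N^{\varepsilon/4}$. Every degree class of $G^{(m)}$ then has mean size at least $N^{1-\varepsilon/2}$. Call its size *typical* if it lies within a factor $1\pm N^{-1/5}$ of the mean. This fails with probability $N^{-\omega(1)}$. For typical sizes,

$$|B_\rho|=n\,(1+o(1/g)),\qquad n=Np_DW/4\ \ge\ N^{1-\varepsilon/2}. \tag{4}$$

We decode an independent set $I$ as $J(I)=\{\rho:|I\cap B_\rho|>n/10\}$.

**Lemma 1.** *Let $m$ be admissible, suppose that a solution exists, and condition on any typical class sizes. With probability $1-N^{-\omega(1)}$, the following holds for every independent set $I$ of $G^{(m)}$ within $n/4$ of the maximum size: $J(I)$ is a solution, and $|I|\le\|J(I)\|$.*

*Proof.* Let $d,d'$ belong to conflicting rows. By Eq. (3), a vertex of degree $d$ has on average at least $D/(101gW)\ge m$ stubs with target $d'$. With probability $1-N^{-\omega(1)}$, all these numbers are within 1% of their means. Condition on them. The total numbers of $(d,d')$-stubs and of $(d',d)$-stubs are then both within 2% of $cNe^\star_{dd'}$. We pad the smaller side with dummy stubs and regard the matching as a uniform bijection.

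Take conflicting rows and sets $X\subseteq B_\rho$, $Y\subseteq B_{\rho'}$ with $|Y|>n/10$. The set $Y$ contains at least $1/11$ of some class $d'$. For every $d$ in row ρ, it therefore owns at least $1/12$ of the padded $(d',d)$-stubs. Each vertex of $X$ has at least $m/2$ stubs with target $d'$. Revealing their partners one at a time gives

$$\Pr(\text{no edge joins }X\text{ and }Y)\le e^{-m|X|/24}. \tag{5}$$

Since $m\ge N^\kappa$, two union bounds show that the following properties fail with probability $N^{-\omega(1)}$.

1. Two sets of size greater than $n/10$ in conflicting blocks are always joined by an edge. There are at most $2^{3n}$ choices for each pair of blocks.
2. Every $X\subseteq B_\rho$ with $|X|\le n/10$ has at least $3|X|$ neighbors in each conflicting block. There are at most $(2n)^{4|X|}$ choices of $X$ and of a set of size $3|X|$ containing these neighbors.

By property 1, $J(I)$ has no conflicts. Suppose a group contains a row $\rho'\in J(I)$. Let $X$ be the largest part of $I$ in one of its other three blocks. These blocks hold at most $3|X|$ vertices of $I$, while property 2 excludes at least $3|X|$ vertices of $B_{\rho'}$. The group thus contributes at most $|B_{\rho'}|$ to $I$.

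A group with no row in $J(I)$ contributes at most $0.4n$. If such a group existed, Eq. (4) would give $|I|\le(g-0.6+o(1))n$. But a solution gives an independent set of size $(g-o(1))n$. So $J(I)$ meets every group. ∎

The random fields enter through the probes. Let β = 0. For a probe and a value $u\in\{0,1\}^2$, let $Z_u$ be the total size of the $s^8$ blocks of that probe whose rows assign $u$. The *leader* of the probe is the value with strictly largest $Z_u$, if there is one. Let $A(y)$ be the event that all leaders exist and spell out the input $y$ together with $z=1$. These events are disjoint.

**Lemma 2.** *Let $m$ be admissible with β = 0, and let $y\in\{0,1\}^\ell$ have a witness. For large $N$ there is an event $A'(y)\subseteq A(y)$, determined by $G^{(m)}$, with probability at least $2^{-\ell-2}$. On this event, for every independent set $I$ of $G^{(m)}$ within $\sqrt n$ of the maximum size, $J(I)$ describes an accepting run on input $y$.*

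*Proof.* The four variables $Z_u$ of a probe are independent and Poisson. By Eq. (2), their means are within 1 of a common value $\mu\ge s^8n/2$. Making the means equal changes their joint law by $O(\mu^{-1/2})$ in total variation. Each point mass of such a Poisson law is also $O(\mu^{-1/2})$.

By symmetry, any prescribed value therefore leads by a margin of at least $4s^2\sqrt n$ with probability $1/4-O(s^{-2})$. This remains true if we also require the probe's classes to have typical sizes. There are fewer than $s$ probes, and they are independent. Thus $A(y)$ holds with these margins and typical sizes with probability $(1-o(1))2^{-\ell-1}$.

Independently, whp the gate classes have typical sizes and each of the at most $4s$ gate blocks is within $s\sqrt n$ of its mean, by Chebyshev's inequality. The gate contributions to $\|J\|$ for any two solutions then differ by at most $3s^2\sqrt n$. Let $A'(y)$ be the intersection of these events with the event of Lemma 1.

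Since $y$ has a witness, some solution $J_0$ agrees with every leader. Any solution that disagrees with a leader has $\|J\|\le\|J_0\|-s^2\sqrt n$. But Lemma 1 gives $\|J(I)\|\ge|I|\ge\|J_0\|-\sqrt n$. So $J(I)$ agrees with every leader. ∎

*Proof of Theorem 1(b,c).* Assume (i). We use Yao's direct-product argument [20], with all copies inside one network. Take an NP search problem, verified by machine $i$ in time $T=\mathrm{poly}(\ell)$, and take δ > 0. Let $M$ be the least integer exceeding $i$, ℓ, $T$, $\delta^{-2}$ and a large constant. Consider the $M$ indices $m_j=(i,\ell,T,j,0)$ with $M<j\le2M$. They lie between $M$ and a fixed power of $M$. All are therefore admissible for $N=M^b$, with $b$ a large constant integer.

Let $\psi_j(y)$ be the probability, conditioned on the event $A_j(y)$ for copy $j$, that running the algorithm and decoding copy $j$ gives a witness for $y$. Call $y$ *bad* if it has a witness but $\psi_j(y)<N^{-a-3}$ for every $j$.

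Suppose that at least $\delta2^\ell$ strings are bad. Then each copy, independently and with probability at least δ/4, satisfies $A'_j(y)$ for some bad $y$. If this happens and the algorithm succeeds, Lemma 2 yields a witness for that $y$, because $N^{1/2-\varepsilon}<\sqrt n$. Hence

$$N^{-a-1}\le(1-\delta/4)^M+\sum_j\sum_{y\ \mathrm{bad}}\Pr(A_j(y))\,\psi_j(y)\le e^{-\sqrt M/4}+MN^{-a-3}. \tag{6}$$

This is false for large $M$, so fewer than $\delta2^\ell$ strings are bad.

Given $y$, we can efficiently sample the network conditioned on $A_j(y)$. We redraw the class sizes of each probe until its leader is correct, which happens with probability at least $1/5$ per trial. We then generate everything else as usual. Doing this $N^{a+4}$ times for each $j$, and checking every decoded witness, solves each solvable $y$ that is not bad except with exponentially small probability. The time is $\mathrm{poly}(\ell,1/\delta)$. This handles the uniform distribution, and Ref. [15] gives (iii).

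Assume (iii). Apply it to the search for a cover of size at most $r$ in $G_N(e^\star)$, with $r$ uniform in $\{0,\dots,N\}$ and $\delta=N^{-2}$. Trying every $r$ gives (ii). That (ii) implies (i) is immediate.

For (c), take a unary language in NP, with a verifier that uses only the length ℓ of $y$. Put $m=(i,\ell,T,1,1)$ and $N=m^b$, with $b$ a large constant. A solution exists exactly when $1^\ell$ is in the language. Since $N^{1-\varepsilon}<n/4$, Lemma 1 shows that one run then reveals a witness with inverse-polynomial probability. By repetition, every unary NP language is in randomized polynomial time. The standard padding argument, used in the same way in Ref. [21], gives NEXP ⊆ BPEXP. ∎

We now compare with the uncorrelated network of the same degree distribution. Leaf removal repeatedly takes a vertex of degree one, covers its neighbor, and deletes both. Each step lowers τ by exactly one. The non-isolated vertices that remain form the *core*. It is enough to show that the core is whp a disjoint union of cycles. This structure is known for Erdős–Rényi graphs below the leaf-removal threshold [22]. The absence of an extensive core for pure power laws was found in Ref. [4].

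*Proof of Theorem 1(a).* Call a stub of $v$ *certified at depth $t$* if it leads to a vertex $u$, each of whose other stubs leads to a vertex $w$ with a further stub certified at depth $t-1$. All vertices involved must be distinct, and nothing is certified at depth 0.

A vertex $v$ with a certified stub is not in the core. First, $u$ cannot be deleted in a step that $v$ survives. In such a step $u$ would be the neighbor of a leaf $w\ne v$. The certified neighbor of $w$ would then have been deleted in an earlier step that $w$ survived, contrary to induction on $t$. So if $v$ is in the core, then $u$ is too, and hence so is one of the vertices $w$. A second induction excludes this.

Let $\mathcal G(\xi)=\sum_dq_d\xi^{d-1}$. Since $q_d$ is strictly decreasing, the function

$$(1-\xi)\,\mathcal G(\xi)=q_1-\sum_{k\ge1}(q_k-q_{k+1})\,\xi^k \tag{7}$$

has negative derivative on $[0,1)$. In the limiting random tree, the probability of certification at depth $t$ satisfies $\pi_t=\mathcal G(1-\mathcal G(1-\pi_{t-1}))$. It increases to a limit π > 0. With $\pi'=\mathcal G(1-\pi)$, we have

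$$\pi\,\mathcal G(1-\pi)=\pi\pi'=\pi'\,\mathcal G(1-\pi').$$

Equation (7) forces $\pi=\pi'$, and its derivative gives $\mathcal G'(1-\pi)<1$. Fix $\bar\pi<\pi$ with $\Lambda=\mathcal G'(1-\bar\pi)<1$. An exploration of bounded size in the tree certifies a stub with probability greater than $\bar\pi$.

Vertices of degree $d>D_0=\ln^3N$ below the cutoff are whp all adjacent to leaves. Indeed, whp each such class has at most $Np_d\ln N$ vertices. Each of them has $\Omega(d)$ stubs with target 1, and there are $\Omega(Np_dd)$ stubs of type $(1,d)$. Thus a uniformly chosen fraction $\Omega(1/\ln N)$ of the $(d,1)$-stubs is matched. A given vertex receives no leaf with probability $e^{-\Omega(\ln^2N)}$.

For the smaller degrees, whp the number of $(d,d')$-stubs is $(1+o(1))cNq_dq_{d'}$, uniformly for $d,d'\le D_0$. Each vertex pattern with bounded degree and targets at most $D_0$ likewise occurs with its expected frequency, up to a factor $1+o(1)$. Condition on such degrees and targets.

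A *chain* is a prescribed path on $k\le\ln^2N$ vertices of degree at most $D_0$. It may have two extra edges, running from the ends of the path to vertices of the path. Each prescribed edge is present with conditional probability at most $(1+o(1))/(cNq_dq_{d'})$ if its two targets are correct, and is absent otherwise.

Given these edges, explore from the other stubs of the chain in turn. An exploration stops if it meets a vertex already seen. This has probability $N^{-1+o(1)}$ and spoils at most one further stub. Up to an error $o(1)$, each exploration has the same law as in the tree. We can therefore choose numbers $\pi(d')<1$, slightly below the tree's success probabilities for target $d'$, such that $\sum_{d'}q_{d'}\pi(d')=\bar\pi$. The probability that none of these stubs is certified is at most the product of the factors $1-\pi(d')$ over their targets.

Now average this upper bound over the independent degrees and targets of the $k$ vertices. Each edge contributes $(1+o(1))/(cN)$. Each vertex with exactly two chain stubs contributes at most

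$$N\sum_dp_d\,d(d-1)(1-\bar\pi)^{d-2}=cN\Lambda .$$

Each of the at most four other vertices contributes at most $ND_0^4$. The expected number of core paths with $k=\lfloor\ln^2N\rfloor$ is thus at most $N^{1+o(1)}(\Lambda+o(1))^{k-2}=o(1)$. The expected number of core chains with two extra edges is at most $N^{-1+o(1)}$.

A connected graph of minimum degree at least two that is not a cycle contains a path with two such extra edges. Hence whp the core consists of cycles, which are covered optimally in linear time. ∎

We turn to arbitrary correlations and to Theorem 2. It suffices to prove Eq. (1) with error $O(\sqrt\varepsilon)$, for small ε. Choose Δ with $\sum_{d>\Delta}p_d<\varepsilon$, and put all vertices of larger degree in the cover. Condition on the degrees, the targets and the set of matched stubs.

What remains has maximum degree at most Δ and boundedly many visible vertex types. Its stubs are paired uniformly, subject to a prescribed type at the other end. Random lifts have the same form. We keep the letter $N$ for the number of vertices. Whp only $o(N)$ of them see a cycle within any fixed distance.

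The algorithm gives each vertex two independent uniform labels, from $\{1,\dots,K\}$ and $\{1,\dots,K'\}$. The initial *color* of a vertex consists of its type and labels. In a refinement round, each vertex appends to its color the multiset of colors of its neighbors. After a bounded number of rounds, the algorithm returns the smallest cover that is a union of color classes. The number of classes is bounded, so the time is linear.

For the analysis, let $\chi_R$ be the coloring after $R$ rounds when the second label is ignored. The *kind* of a stub is the pair of $\chi_R$-colors at its own end and at the other end. Given an independent set $I$, let $a_v^R$ be its density in the $\chi_R$-class of $v$. For an edge $uv$, let $a_{uv}$ be the fraction of stubs owned by $I$ among those of the same kind as the stub at $u$.

Put $H(a)=-a\ln a-(1-a)\ln(1-a)$. For $a+a'\le1$, put

$$\Phi(a,a')=H(a)-(1-a')H\!\Big(\frac a{1-a'}\Big)=\int_0^a\!\!\int_0^{a'}\frac{dt\,dt'}{1-t-t'}. \tag{8}$$

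The next lemma is a first-moment entropy inequality of the type used in Refs. [14,23]. We write $E(S)$ for the edges inside $S$.

**Lemma 3.** *Fix $R$. Whp, every independent set $I$ and every union $S$ of $\chi_R$-classes satisfy*

$$\sum_{uv\in E(S)}\Phi(a_{uv},a_{vu})\le\sum_{v\in S}H(a_v^{R+1})+o(N). \tag{9}$$

*Proof.* Condition on $\chi_R$ and on the kinds of all stubs. By induction on the rounds, every pairing that respects the kinds reproduces $\chi_0,\dots,\chi_{R+1}$. The pairing is therefore uniform among these.

Fix $S$ and the density of $I$ in each $\chi_{R+1}$-class inside $S$. There are polynomially many choices, and they determine $a_{uv}$ on $E(S)$. At most $\exp\sum_{v\in S}H(a_v^{R+1})$ subsets of $S$ have these densities.

Consider $M$ edges between two opposite kinds, with occupied fractions $a$ and $a'$. The probability that no edge joins two occupied stubs is $\binom{(1-a')M}{aM}/\binom M{aM}$. For a kind paired with itself, it is $2^{2aM}\binom M{2aM}/\binom{2M}{2aM}$, and $a'=a$. Both expressions equal $\exp(-M\Phi(a,a')+O(\ln N))$. A union bound proves Eq. (9), with error $\sqrt N$. ∎

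Two calculus inequalities will turn this bound into a greedy schedule. For $0<a<1$ and $0\le\sigma\le1$, define

$$\lambda=-\ln(1-a),\qquad b(\sigma)=1-(1-a)^{\sigma/2},\qquad f_a(\sigma)=\frac{(1+\sigma)H(a)}{2\lambda\,(1-b(\sigma))}.$$

**Lemma 4.** *Let $b$ and $b'$ correspond to $(a,\sigma)$ and $(a',\sigma')$, where $a+a'<1$. Then*

$$\lambda(1-b)\ln\frac{1-b}{1-b-b'}\le\frac{\sigma'}2\,\Phi(a,a'). \tag{10}$$

*Moreover, for every $0<a<1$,*

$$\int_0^1e^{f_a(\sigma)}\,db(\sigma)\le e^{-(1-a)/12}<1. \tag{11}$$

*Proof.* The function $F(\xi,\xi')=[1-(e^\xi-1)(e^{\xi'}-1)]^{-1}$ is increasing and convex in each variable on $[0,\lambda]\times[0,\lambda']$. Substituting $t=1-e^{-\xi}$ and $t'=1-e^{-\xi'}$ shows that Φ is the integral of $F$ over this rectangle. The left side of Eq. (10) equals

$$\lambda\int_0^{\sigma'\lambda'/2}F(\sigma\lambda/2,\xi')\,d\xi'\ \le\ \frac{\sigma'}2\,\lambda\int_0^{\lambda'}F(\lambda/2,\xi')\,d\xi'.$$

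Jensen's inequality in ξ gives Eq. (10).

For Eq. (11), put $t=\lambda/2$, $y=e^{-t}=\sqrt{1-a}$ and $L=H(a)/(\lambda y)$. Then $a=2y\sinh t$ and $L=y+\frac{\sinh t}t\ln\frac1a$. We have both $\ln\frac1a\le\frac y{2\sinh t}$ and $\ln\frac1a\le\ln\frac1{1-y}-\frac{2y}{2+y}$. Hence

$$L\le\ln\frac1{1-y}+y\Big[1-\frac2{2+y}+\frac12\Big(\frac1t-\frac1{\sinh t}\Big)\Big].$$

Since $\sinh t\le te^{t^2/6}$, the difference $\frac1t-\frac1{\sinh t}$ is at most $\min(t/6,1/t)$. This minimum is at most $\frac4{2+e^{-t}}-\frac43$, because the latter function is concave and increasing, vanishes at 0, and exceeds $1/\sqrt6$ at $t=\sqrt6$. Therefore

$$L\le L':=\ln\frac1{1-y}+\frac y3 .$$

By concavity of $b$, we have $\sigma\le b/(1-y)$. Also $1-b\ge y$. Thus $f_a\le\frac{L'}2\big(1+\frac b{1-y}\big)$, and the integral in Eq. (11) is at most $e^{y/3}\int_0^1e^{-L'r/2}\,dr$. Finally, $L'/2\ge z:=2y/3+y^2/4$, and $z\le y$. The integral is therefore at most

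$$e^{y/3-z/2}\,\frac{\sinh(z/2)}{z/2}\le e^{-y^2/8+z^2/24}\le e^{-y^2/12}.\qquad∎$$

*Proof of Theorem 2.* Choose $K\ge\Delta/\varepsilon$ so large that the right-endpoint sums for the integral (11), with step $1/K$, are below 1 for all $a\in[\varepsilon,1-\varepsilon]$. Put $\delta=\varepsilon^2H(\varepsilon)/4$ and $T=K(\lceil K/\delta\rceil+1)$. Let $\delta_1$ be sufficiently small in terms of ε and Δ.

Let $I$ be a maximum independent set. For a uniformly random vertex $v$, the densities $a_v^R$ form a martingale in $R$ with values in $[0,1]$. Its mean squared increments sum to at most 1. So for some $R$ bounded independently of $N$, and with $R'=R+T+1$,

$$\sum_v|a_v^{R'+1}-a_v^R|\le\delta_1N .$$

Take kinds with respect to $\chi_{R'}$. The number $a_{uv}$ is the average of $a^{R'+1}$ over a kind, and $a^R$ is constant on that kind. Hence the sum of $|a_{uv}-a_u^R|$ over all stubs is at most $\Delta\delta_1N$.

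Put $a_v=(1-\varepsilon)a_v^R$. Let $V_0$ consist of the vertices $v$ with $a_v\ge\varepsilon$ such that every neighbor $u$ has a different first label and satisfies $a_u+a_v<1$. Since $a_{uv}+a_{vu}\le1$, the conditions on neighbors exclude only $O(\varepsilon N)$ vertices. Reset $a_v=0$ outside $V_0$. Then

$$\sum_v(1-a_v)\le\tau(G)+O(\varepsilon N). \tag{12}$$

Scaling both arguments by $1-\varepsilon$ multiplies Φ by at most $(1-\varepsilon)^2$. The same scaling multiplies $H$ by at least $1-\varepsilon$. Lemma 3 and uniform continuity therefore give

$$\sum_{uv\in E(S)}\Phi(a_u,a_v)\le(1-\varepsilon)\sum_{v\in S}H(a_v)+\delta N \tag{13}$$

for every union $S\subseteq V_0$ of $\chi_{R'}$-classes.

We build the schedule backwards. Each vertex has a state $\sigma_v$, initially 1 on $V_0$ and 0 elsewhere. Put $b_v=1-(1-a_v)^{\sigma_v/2}$. Call $v$ *active* if $\sigma_v>0$. Call it *light* if it is active and

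$$\mathrm{load}(v):=\sum_{u\sim v}\ln\frac{1-b_v}{1-b_v-b_u}\ \le\ f_{a_v}(\sigma_v). \tag{14}$$

The rounds cycle through the $K$ first labels. In each round, every light vertex with the current label lowers its state by $1/K$. Adjacent vertices never move together, and a light vertex stays light until it moves. There are at most $KN$ moves in total. So within $T$ rounds we reach a moment with at most $\delta N$ light vertices, and we stop there.

The sets $S_r=\{v:\sigma_v>r\}$ are then unions of $\chi_{R'}$-classes. Apply Eq. (10) at both ends of each edge between active vertices. Then use $\sigma_u+\sigma_v\le1+\min(\sigma_u,\sigma_v)$ and Eq. (13). This gives

$$\begin{aligned}\sum_{v\in S_0}\lambda_v(1-b_v)\,\mathrm{load}(v)&\le\frac12\sum_{E(S_0)}\Phi+\frac12\int_0^1\sum_{E(S_r)}\Phi\ dr\\&\le(1-\varepsilon)\sum_{v\in S_0}\frac{1+\sigma_v}2H(a_v)+\delta N .\end{aligned}$$

Each active vertex that is not light contributes more than $\frac{1+\sigma_v}2H(a_v)$ to the left side. It follows that $\frac12\varepsilon H(\varepsilon)|S_0|\le2\delta N$, so $|S_0|\le\varepsilon N$. Let $V_1=V_0\setminus S_0$.

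Now run the rounds in reverse on $G[V_1]$, so that each state rises from 0 to 1. Each vertex independently picks at most one of its own rounds in which to make an *attempt*. At that round it joins the output set, provided no neighbor has joined. The output is always independent. We choose the attempt probabilities inductively on the universal covering forest of $G[V_1]$, so that at every time each $v$ has joined with probability exactly $b_v$.

Suppose this holds up to some round of $v$. Let $c_{u\to v}$ be the probability that a neighbor $u$ has already joined when the edge $uv$ is cut. Cutting this edge has no effect until one of its ends joins. Therefore

$$(1-c_{u\to v})(1-c_{v\to u})=1-b_u-b_v,\qquad c_{v\to u}\ge b_v .$$

An attempt by $v$ in this round succeeds with probability

$$\prod_{u\sim v}(1-c_{u\to v})\ \ge\ \prod_{u\sim v}\frac{1-b_v-b_u}{1-b_v}\ \ge\ e^{-f_{a_v}(\sigma)},$$

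where σ is the state to which $v$ is rising. The last step is Eq. (14), which held when $v$ moved down from σ. The load only decreases when $b_v$ is lowered or neighbors are omitted.

The required attempt probability is thus at most $[b(\sigma)-b(\sigma-1/K)]\,e^{f_{a_v}(\sigma)}$. By the choice of $K$, these numbers sum to less than 1 over the rounds of $v$. The induction is therefore valid.

In $G$, each vertex of $V_1$ with a tree-like neighborhood joins with probability $1-\sqrt{1-a_v}$. We implement the attempts with the second label. For large $K'$, rounding their probabilities changes each joining probability by at most ε. The output is then determined by the colors after a bounded number of rounds. Each second label affects boundedly many vertices, so the output size is concentrated. By Eq. (12) and Jensen's inequality, its complement has size at most

$$\sum_v\sqrt{1-a_v}+O(\varepsilon N)\le N\big(\sqrt x+O(\sqrt\varepsilon)\big).$$

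For the factor $\sqrt2$ we add a threshold step in the spirit of Nemhauser and Trotter [24]. For $r\in[1/2,1]$, let

$$U_r^+=\{v:a_v>r\},\qquad U_r^-=\{v:a_v<1-r\},\qquad \Gamma(r)=|U_r^+|-|U_r^-| .$$

Let θ maximize Γ, and let $U$ be the set of vertices outside $U_\theta^+\cup U_\theta^-$. All neighbors of $U_\theta^+$ lie in $U_\theta^-$. We may thus add $U_\theta^+$ to the output and remove $U_\theta^-$ from it. Integrating over level sets gives

$$\sum_{v\notin U}(1-a_v)=|U_\theta^-|+\int_\theta^1[\Gamma(\theta)-\Gamma(r)]\,dr\ \ge\ |U_\theta^-|,$$

$$X:=\sum_{v\in U}(1-a_v)=\frac{|U|}2+\int_{1/2}^\theta[\Gamma(\theta)-\Gamma(r)]\,dr\ \ge\ \frac{|U|}2 .$$

Up to $O(\varepsilon N)$, the new cover has size at most $|U_\theta^-|+\sqrt{|U|X}\le\sqrt2\sum_v(1-a_v)$. Both covers are unions of color classes, so the algorithm does at least as well as either. Equation (12) completes the proof. ∎

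These results also bear on what can be inferred about a real network from its mixing pattern. Since η is arbitrary in Theorem 1, no statistic that is continuous in total variation can keep the complete ensembles away from the exactly solvable uncorrelated one. The hardness proof uses nothing about the degrees outside $\mathcal D$ except that their part of the network can be sampled efficiently. That part could equally be disassortative. The hard matrix is, however, designed for the purpose, and the hardness is carried by hubs. We have not determined the complexity of the one-parameter family simulated in Ref. [2], nor shown that replica symmetry breaking implies hardness.

In conclusion, with the scale-free degree distribution held fixed, correlations alone can turn minimum vertex cover from a linear-time problem into one that is as hard on average as any problem in NP. Their effect on approximation is bounded. In every fixed ensemble of finite mean degree, half of a maximum independent set and a cover within a factor $\sqrt2$ of the minimum can be found in linear time, up to an error $\varepsilon N$.

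---

[1] M. E. J. Newman, Phys. Rev. Lett. **89**, 208701 (2002).

[2] A. Vázquez and M. Weigt, Phys. Rev. E **67**, 027101 (2003); arXiv:cond-mat/0207035.

[3] R. M. Karp and M. Sipser, Proc. 22nd FOCS (1981); M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[4] Y.-Y. Liu, E. Csóka, H. Zhou and M. Pósfai, Phys. Rev. Lett. **109**, 205703 (2012).

[5] S. Takabe and K. Hukushima, arXiv:1605.04679.

[6] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[7] M. Rahman and B. Virág, Ann. Probab. **45**, 1543 (2017).

[8] P. K. Kothari, A. Potechin and J. Xu, arXiv:2406.18429.

[9] A. Ferrante, G. Pandurangan and K. Park, Theor. Comput. Sci. **393**, 220 (2008); M. Gast, M. Hauptmann and M. Karpinski, arXiv:1210.2698; A. Chauhan, T. Friedrich and R. Rothenberger, arXiv:1610.04217.

[10] L. A. Levin, SIAM J. Comput. **15**, 285 (1986).

[11] R. Venkatesan and L. A. Levin, Proc. 20th STOC (1988).

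[12] N. Livne, Comput. Complexity **19**, 477 (2010).

[13] A. Frieze and T. Łuczak, J. Combin. Theory B **54**, 123 (1992).

[14] A. Amit, N. Linial and J. Matoušek, Random Struct. Algorithms **20**, 1 (2002).

[15] R. Impagliazzo and L. A. Levin, Proc. 31st FOCS (1990).

[16] A. Bogdanov and L. Trevisan, Found. Trends Theor. Comput. Sci. **2**, 1 (2006), Chap. 5.

[17] OpenAI, *The Factor-Two Hardness Threshold for Vertex Cover*, preprint, github.com/openai/math (2026).

[18] U. Feige, S. Goldwasser, L. Lovász, S. Safra and M. Szegedy, J. ACM **43**, 268 (1996).

[19] M. Dyer, A. Frieze and M. Jerrum, SIAM J. Comput. **31**, 1527 (2002); A. Sly, Proc. 51st FOCS (2010).

[20] A. C. Yao, Proc. 23rd FOCS (1982).

[21] S. Ben-David, B. Chor, O. Goldreich and M. Luby, J. Comput. Syst. Sci. **44**, 193 (1992).

[22] J. Aronson, A. Frieze and B. Pittel, Random Struct. Algorithms **12**, 111 (1998).

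[23] Á. Backhausz and B. Szegedy, Random Struct. Algorithms **53**, 389 (2018).

[24] G. L. Nemhauser and L. E. Trotter, Math. Program. **8**, 232 (1975).
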